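\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell}
\usepackage{threeparttable}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ene}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{The Price of a \emph{Valid Stopping Time} in Smooth Convex Stochastic Optimization: at High Accuracy, $d$ with Two Noise Moments and $\log d$ with More}
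\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a stochastic gradient method can stop and declare its output $\eps$-optimal, with error probability at most $\beta$ on every smooth convex objective on $\R^d$. The method knows the smoothness constant and a bound $\sigma^p$ on the $p$-th moment of the noise. It has no trusted bound on the distance to a minimizer or on the growth of the objective. Consider objectives whose $\eps$-optimal set lies within distance $B$ of the starting point, and let $r=\sigma B/\eps$. For $\beta\le1/8$ and $\eps$ below an explicit threshold, we show that the minimax expected stopping time is of order: 1. $d\,r^2\log(1/\beta)$ when $p=2$. 2. $r^2\log(d/\beta)$ for each fixed $p>2$, and for sub-Gaussian noise. We also give one method that adapts to the diameter and the Gaussian width of any bounded $\eps$-optimal set, and lower bounds for individual objectives. The main tool is a randomized optimality test, which runs a power iteration on linear tilts of the objective and can be attached to any optimizer.
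\end{abstract}

\section{Introduction}

A stochastic optimizer is usually stopped because its user believes that the iterate is good enough. Feng, Jiang, Wang and Ying \cite{feng2025} proved convergence bounds for smooth convex objectives on $\R^d$ that survive any such decision. Their bounds contain the distance to a minimizer, which the user does not know. So they do not tell the user whether the belief is correct. This paper determines how long a method must run before it can know.

\subsection{The Valid Stopping Perspective}

Let $f:\R^d\to\R$ be convex and $L$-smooth, with minimum $f^*=f(x^*)$. An \emph{admissible} oracle returns unbiased stochastic gradients whose noise has conditional $p$-th moment at most $\sigma^p$, where $2\le p<\infty$ (Assumptions \ref{a:f} and \ref{a:noise} below). Function values are not observed. A method is given $x_0,L,\sigma,p$, a tolerance $\eps$ and a level $\beta$, and may use randomness. It makes a data-dependent number $\tau$ of oracle calls and outputs $\hat x$. We call the method \emph{valid} if
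\begin{align}\label{eq:valid}
\Pr\left(\tau<\infty \text{ and } f(\hat x)-f^*>\eps\right)\le\beta
\quad\text{for every such $f$ and every admissible oracle.}
\end{align}
The obstacle to \eqref{eq:valid} is a long and almost flat valley. Its slope can be smaller than anything the method has measured, and still lead to a point that is better by $\eps$. A valid method must exclude such a valley in all directions before it stops.

\subsection{State-of-the-Art Results and Limitations}

Under sub-Gaussian noise, the momentum method of \cite{feng2025} satisfies, for every stopping time $\tau$,
\begin{align}\label{eq:prev}
\Pr\left(f(x_\tau)-f^*\le \frac{(C_1+C_2\log\frac1\beta)\log(\tau+2)}{\sqrt{\tau+1}}\right)\ge1-2\beta,
\end{align}
where $C_1$ grows with $\|x_0-x^*\|$. The same paper lowers the power of the logarithm, and Li, Chen and Wang \cite{li2026} find the exact frontier of such rates for plain stochastic gradient descent (SGD). Computable bounds, and hence stopping rules, are known when the domain has a known diameter \cite{aolaritei2025} or the objective has a known strong convexity modulus \cite{aolaritei2026}. These results share a limitation.
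\begin{itemize}
\item \textbf{The Certification Gap}: To turn any of these bounds into a stopping rule, the user must supply a constant that excludes long valleys. If the constant is wrong, the guarantee is lost.
\end{itemize}
This leads to the following question.
\begin{quote}
\textbf{(Q)} \emph{Can the oracle calls themselves exclude long valleys? If so, how much longer does it take to know that a point is $\eps$-optimal than to find such a point?}
\end{quote}

\subsection{Our results}

Throughout, $0<\beta\le1/8$ and $q=p/(p-1)\in(1,2]$. The letters $c,C,C_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Let
\[
S=\{x: f(x)\le f^*+\eps\}.
\]
Let $\T(B)$ be the infimum, over valid methods, of the supremum of $\E\tau$ over admissible oracles and objectives with $S\subseteq\{x:\|x-x_0\|\le B\}$. A method may be tuned to $B$, but it must satisfy \eqref{eq:valid} outside this class as well.

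\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{a:f} and \ref{a:noise}, let $r=\sigma B/\eps$, and suppose that $r\ge15$ and $2\le LB^2/\eps\le r^4$.
\begin{enumerate}
\item[(i)] If $p=2$, then $\T(B)\asymp d\,r^2\log\frac1\beta$.
\item[(ii)] If $p>2$, then, for some $c_p>0$ depending only on $p$,
\[
c_p\left(r^2\log\tfrac d\beta+(\sqrt d\,r)^q\log\tfrac1\beta\right)\le\T(B)\le C\left(r^2+(\sqrt d\,r)^q\right)\log\tfrac d\beta .
\]
Both sides are of order $r^2\log\frac d\beta$ once $r\ge d^{p/(2p-4)}$.
\item[(iii)] If the moment condition is replaced by the sub-Gaussian condition \eqref{eq:subg} of \cite{feng2025}, and $r\ge d$, then $\T(B)\asymp r^2\log\frac d\beta$.
\end{enumerate}
\end{theorem}

For fixed $L,\sigma,B,d,p$, all the conditions on $r$ and $LB^2/\eps$ hold when $\eps$ is small. If the radius $B$ could be trusted, about $r^2\log\frac1\beta$ calls would suffice at high accuracy, in any dimension and already for $p=2$ \cite{nazin2019,gorbunov2020}. So moments beyond the second do not change the cost of finding a solution. They do change the dependence on dimension of the cost of stopping, from $d$ to $\log d$.

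The next two results concern individual objectives. With $Z\sim\mathcal N(0,I_d)$, define the diameter and the Gaussian width of $S$ by
\[
D=\sup_{x,y\in S}\|x-y\|,\qquad w=\E\sup_{x,y\in S}\ip{Z}{x-y}\le\sqrt d\,D .
\]
They are finite exactly when the set of minimizers is bounded. Put
\begin{align}\label{eq:N}
N=D\sqrt{\frac L\eps}+\left(\frac{\sigma D}{\eps}\right)^2+\left(\frac{\sigma w}{\eps}\right)^{q},
\qquad \bar N=N+\|x_0-x^*\|\sqrt{\frac L\eps}.
\end{align}
Smoothness gives $D\ge\sqrt{8\eps/L}$, so $N>e$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:f} and \ref{a:noise}, there is a valid method, with inputs $x_0,L,\sigma,p,\eps,\beta$ only, such that for every $f$ with $D<\infty$ and every admissible oracle,
\[
\E\tau\le C\,\bar N\,(\log\bar N)^2\,\log\frac{d\bar N}{\beta}.
\]
\end{theorem}

Let $\rho^2$ be the supremum, over ellipsoids contained in $S$, of the sum of the squared semi-axes.

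\begin{theorem}\label{thm:lower}
Let $f$ satisfy Assumption \ref{a:f} and $\sigma D/\eps\ge15$. Take any valid method, even one designed for $f$ and started at $x^*$. Let $T$ be the supremum of its expected stopping time on $f$ over admissible oracles. Then
\[
T\ge c\left(\frac{\sigma D}{\eps}\right)^2\log\frac1\beta .
\]
In particular $T=\infty$ if $D=\infty$. If $f$ is also $(L/2)$-smooth, then
\[
T\log(2+T)\ge c\left(\frac{\sigma\rho}{\eps}\right)^q\log\frac1\beta .
\]
\end{theorem}

\begin{remark}\label{rem:match}
Suppose that $\sigma D/\eps\ge15$ and that noise dominates, in the sense that $(D+\|x_0-x^*\|)\sqrt{L/\eps}\le(\sigma D/\eps)^2<\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} then match up to logarithmic factors in two cases.
\begin{itemize}
\item $p>2$ and $\sigma D/\eps\ge d^{p/(2p-4)}$. For $p>2$, this covers every $f$ with a bounded set of minimizers once $\eps$ is small.
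\item $p\ge2$, $f$ is $(L/2)$-smooth, and $S$ lies between an ellipsoid and its dilation by $2$, so that $w\le4\rho$. For a quadratic with Hessian $H\succ0$, the common order is
\[
\frac{\sigma^2\|H^{-1}\|}{\eps}+\left(\frac{\sigma^2\tr H^{-1}}{\eps}\right)^{q/2}.
\]
\end{itemize}
For other shapes, such as cubes, $w$ can be much larger than $\rho$, and we do not claim a match.
\end{remark}

Table \ref{tab} compares these results with earlier ones. All our upper bounds come from the following test, whose input may be produced by any optimizer.

\begin{table}[t]
\centering\small
\begin{threeparttable}
\caption{Stopping with a guarantee of $\eps$-optimality. The second column lists the geometric information that must be correct for the guarantee to hold.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & Trusted information & Noise & Oracle calls\\ \hline
\cite{feng2025,li2026}\tnote{1} & bound on $\|x_0-x^*\|$ & sub-Gaussian & $\tilde O(\eps^{-2})$\\ \hline
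\cite{aolaritei2025}\tnote{1} & diameter of the domain & sub-Gaussian & $\tilde O(\eps^{-2})$\\ \hline
\cite{aolaritei2026}\tnote{1} & strong convexity modulus & bounded gradients & $\tilde O(\eps^{-1})$\\ \hline
\textbf{Theorem \ref{thm:minimax}(i)}\tnote{2} & none & finite variance & $\Theta(d\,r^2\log\frac1\beta)$\\ \hline
\textbf{Theorem \ref{thm:minimax}(ii), (iii)}\tnote{2} & none & \makecell{fixed $p>2$, or\\ sub-Gaussian} & $\Theta(r^2\log\frac d\beta)$\\ \hline
\end{tabular}
\begin{tablenotes}
\item[1] Only the dependence on $\eps$ is shown, up to logarithms.
\item[2] For $\eps$ small enough, as specified in the theorem. Here $r=\sigma B/\eps$, and $L$ and $\sigma$ are known.
\end{tablenotes}
\end{threeparttable}
\end{table}

\begin{proposition}\label{prop:test}
Under Assumptions \ref{a:f} and \ref{a:noise}, there is a randomized procedure $\mathrm{Test}(\bar x,n,\beta)$, defined for $\bar x\in\R^d$ and integers $n\ge1$, that makes at most $4n\lceil8\log(9d/\beta)\rceil$ oracle calls and has the following properties.
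\begin{enumerate}
\item[(a)] If $f(\bar x)-f^*>\eps$, it accepts with probability at most $\beta$, for every $n$.
\item[(b)] If $f(\bar x)-f^*\le\eps/2$ and $n\ge C_0N$, it accepts with probability at least $1-\beta$.
\end{enumerate}
\end{proposition}

The moments of the noise enter part (a) through one probabilistic lemma.

\begin{lemma}\label{lem:key}
Let $Y_1,\dots,Y_n$ be integrable real random variables adapted to $\{\F_k\}$, and let $\mu_k=\E[Y_k\mid\F_{k-1}]$. Suppose that $\nu>0$ satisfies $\sum_k\E(|Y_k-\mu_k|-\nu)_+\le\nu$. Put
\[
V=\Big(\sum_kY_k\Big)^2+\sum_kY_k^2+\nu^2 .
\]
Then, for every $a>0$,
\[
\E\Big[V^{-1/4}\,\one\Big\{\sum_k\mu_k\ge a\Big\}\Big]\le\frac5{\sqrt a}.
\]
\end{lemma}

\begin{remark}
Lemma \ref{lem:key} says that a drift well above $\nu$ is seen either in the sum of the observations or in their quadratic variation. For an average of $n$ noise terms one can take $\nu=\sigma n^{-1/q}$. This is of smaller order than $\sigma/\sqrt n$ exactly when $p>2$, which is the source of the dichotomy in Theorem \ref{thm:minimax}.
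\end{remark}

\subsection{Highlight of Contributions}

Theorem \ref{thm:minimax} answers \textbf{(Q)} at high accuracy, with upper and lower bounds that agree up to constants. Theorems \ref{thm:upper} and \ref{thm:lower} relate the stopping time on a given objective to the shape of its $\eps$-optimal set.

The test does not search the $d$ directions one at a time. It adds a small random linear term to $f$ and records how a momentum method moves in response. The next linear term is drawn from the covariance of these moves. If a valley exists, the component of the linear term along it grows geometrically, and becomes visible after about $\log d$ rounds.

\textbf{Paper Organization.} Section \ref{sec:main} defines the test and proves the main results. Section \ref{sec:existing} explains what existing bounds give for the same task. Section \ref{sec:prior} reviews related work, and the appendix contains three lemmas used for the lower bounds.

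\section{Main Results}\label{sec:main}

Our building block is the accelerated stochastic approximation method of Lan \cite{lan2012}, applied to a tilted objective $h(x)=f(x)-\ip vx$. Given a starting point $\bar x$, a length $n$ and a total weight $0<A\le n^2/(16L)$, set $a_k=\frac{2Ak}{n(n+1)}$ and $y_0=z_0=\bar x$. For $k=1,\dots,n$, let
\begin{align}\label{eq:rec}
x_k=y_{k-1}+\tfrac2{k+1}(z_{k-1}-y_{k-1}),\qquad
z_k=z_{k-1}-a_kg_k,\qquad
y_k=y_{k-1}+\tfrac2{k+1}(z_k-y_{k-1}).
\end{align}
Here $g_k=\nabla h(x_k)+\xi_k$ is the oracle's answer at $x_k$ minus $v$. We write $s_k=z_k-z_{k-1}$ and $A_k=\sum_{i\le k}a_i$. Then $A_n=A$, $a_k/A_k=2/(k+1)$, $a_k\le2A/n$ and $\sum_ka_k^2\le2A^2/n$.

\begin{assumption}\label{a:f}
The function $f:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$.
\end{assumption}

\begin{assumption}\label{a:noise}
At a query $x$ the oracle returns $\nabla f(x)+\xi$, with $\E[\xi\mid\F]=0$ and $\E[\|\xi\|^p\mid\F]\le\sigma^p$. Here $\sigma>0$, and $\F$ is generated by everything that precedes the answer, including the method's random draws so far.
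\end{assumption}

In Theorem \ref{thm:minimax}(iii), the moment bound is replaced by
\begin{align}\label{eq:subg}
\E\left[\exp(\|\xi\|^2/\sigma^2)\mid\F\right]\le e .
\end{align}

Let $\ell_k(x)=h(x_k)+\ip{\nabla h(x_k)}{x-x_k}$, so that $\ell_k\le h$. For a comparison point $x$, define the Lyapunov function
\[
\ene_x(k)=A_kh(y_k)-\sum_{i\le k}a_i\ell_i(x)+\frac12\|z_k-x\|^2+\frac18\sum_{i\le k}\|s_i\|^2 .
\]
The next lemma is the standard one-step estimate for \eqref{eq:rec}, with the squared steps retained.

\begin{lemma}\label{lem:energy}
Under Assumption \ref{a:f}, for every $x$ and $1\le k\le n$,
\[
\ene_x(k)-\ene_x(k-1)\le a_k^2\|\xi_k\|^2+a_k\ip{\xi_k}{x-z_{k-1}} .
\]
\end{lemma}

We use it with two comparison points.
\begin{itemize}
\item \textbf{(P1)} If $x$ minimizes $h$, then $\ene_x(k)\ge A_k(h(y_k)-h(x))+\frac12\|z_k-x\|^2+\frac18\sum_{i\le k}\|s_i\|^2$. Hence $\ene_x(k)+\sigma^2\sum_{k<i\le n}a_i^2$ is a nonnegative super-martingale.
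\item \textbf{(P2)} If $x=\bar x$, then $\ene_{\bar x}(0)=0$ and $\ene_{\bar x}(n)\ge A(h(y_n)-\bar\ell(\bar x))$, where $\bar\ell=A^{-1}\sum_ka_k\ell_k$. This controls the affine minorant $\bar\ell$ without reference to a minimizer.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
We have $y_k-x_k=(a_k/A_k)s_k$ and $La_k^2/(2A_k)\le2LA/(n(n+1))\le1/8$. Also $A_ky_k=A_{k-1}y_{k-1}+a_kz_k$. Smoothness and convexity therefore give
\[
A_kh(y_k)\le A_k\ell_k(y_k)+\tfrac18\|s_k\|^2
\le A_{k-1}h(y_{k-1})+a_k\ell_k(x)+a_k\ip{\nabla h(x_k)}{z_k-x}+\tfrac18\|s_k\|^2 .
\]
Substitute $a_k\nabla h(x_k)=-s_k-a_k\xi_k$, and use
\begin{align*}
-\ip{s_k}{z_k-x}&=\tfrac12\|z_{k-1}-x\|^2-\tfrac12\|z_k-x\|^2-\tfrac12\|s_k\|^2,\\
-a_k\ip{\xi_k}{z_k-x}&\le a_k\ip{\xi_k}{x-z_{k-1}}+a_k^2\|\xi_k\|^2+\tfrac14\|s_k\|^2 .
\end{align*}
The coefficients of $\|s_k\|^2$ add up to $-1/8$, which proves the claim.
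\end{proof}

We can now define $\mathrm{Test}(\bar x,n,\beta)$. Fix $\eta=10^{-3}$ and $K=10^5$; we have not optimized these constants. Set
\begin{align}\label{eq:par}
R=\eta\min\left\{n\sqrt{\frac\eps L},\frac{\eps\sqrt n}{\sigma}\right\},\qquad
\nu=\max\left\{\frac1{\sqrt d},\frac{2\sigma R}{\eps n^{1/q}}\right\},\qquad
m=\left\lceil8\log\frac{1+8\nu^{-2}}{\beta}\right\rceil .
\end{align}

\textbf{A probe with tilt $v$.} Run \eqref{eq:rec} from $\bar x$ with $A=R^2/\eps$, which is at most $n^2/(16L)$. Then obtain stochastic gradients $\tilde g_i$ of $h$ at the points $\bar x+\frac in(y_n-\bar x)$, for $0\le i<n$. Compute
\[
\hat\Delta=\frac1n\sum_{i=0}^{n-1}\ip{\tilde g_i}{\bar x-y_n},\qquad
Q=\frac1{R^2}\Big((z_n-\bar x)(z_n-\bar x)^\top+\sum_{k=1}^ns_ks_k^\top\Big).
\]
The probe \emph{passes} if
\begin{align}\label{eq:pass}
\max_k\|z_k-\bar x\|\le R,\qquad\sum_k\|s_k\|^2\le R^2,\qquad\hat\Delta\le0.8\,\eps .
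\end{align}

\textbf{The test.} Start with the $d\times d$ matrix $\Sigma=0$ and perform $m$ rounds. In each round:
\begin{enumerate}
\item Draw $\theta\sim\mathcal N(0,\Sigma+\nu^2I)$ and set $v=(K\eps/R)\,\theta$.
\item Run one probe with tilt $v$ and one with tilt $-v$, obtaining $Q^+$ and $Q^-$.
\item If both probes pass, the round passes and $\Sigma$ is replaced by $\frac12\Sigma+Q^++Q^-$. Otherwise $\Sigma$ is unchanged.
\end{enumerate}
The test accepts if at least $m/2$ rounds pass.

It makes $4nm$ calls, and $1+8\nu^{-2}\le9d$. A passing probe has $\tr Q\le2$, so $\tr\Sigma\le8$ at all times.

\subsection{A Super-martingale Analysis of the Test}

We first prove the probabilistic lemma, then the properties of the test, and then the upper bounds.

\begin{proof}[Proof of Lemma \ref{lem:key}]
We claim that, for every $s>0$,
\begin{align}\label{eq:small}
\Pr\Big(\sum_k\mu_k\ge a,\ V\le s^2\Big)\le\frac{6s}{a}.
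\end{align}
The event is empty if $s<\nu$, so let $s\ge\nu$. Let $\clip$ be the projection onto $[-s,s]$. Split $Y_k-\mu_k=U_k+U_k'$ into two martingale differences, where
\[
U_k=\clip(Y_k-\mu_k)-\E[\clip(Y_k-\mu_k)\mid\F_{k-1}].
\]
By hypothesis, $\sum_k\E|U_k'|\le2\sum_k\E(|Y_k-\mu_k|-s)_+\le2s$.

The variable $\clip(-\mu_k)$ is $\F_{k-1}$-measurable, and $|\clip(Y_k-\mu_k)-\clip(-\mu_k)|\le\min\{|Y_k|,2s\}$. Hence
\[
\E[U_k^2\mid\F_{k-1}]\le\E\left[\min\{Y_k^2,4s^2\}\mid\F_{k-1}\right].
\]
With the predictable indicators $J_k=\one\{\sum_{i<k}Y_i^2\le s^2\}$, we obtain
\[
\E\Big(\sum_kJ_kU_k\Big)^2\le\E\sum_kJ_k\min\{Y_k^2,4s^2\}\le5s^2 .
\]
On $\{V\le s^2\}$ every $J_k$ equals $1$ and $|\sum_kY_k|\le s$. On that event, $\sum_k\mu_k\le s+|\sum_kJ_kU_k|+\sum_k|U_k'|$. The right side has expectation at most $(3+\sqrt5)s\le6s$, so Markov's inequality gives \eqref{eq:small}.

Finally, take $s=t^{-2}$ in \eqref{eq:small} and integrate over $t$. The expectation in the lemma is at most $\int_0^\infty\min\{1,6/(at^2)\}\,dt=2\sqrt{6/a}\le5/\sqrt a$.
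\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
All statements about a probe are conditional on the history before that probe. By \eqref{eq:par},
\begin{align}\label{eq:budget}
\sigma^2\sum_ka_k^2\le2\eta^2R^2 .
\end{align}
Let $\Omega$ be the event $\max_k\|z_k-\bar x\|\le R$. On $\Omega$ we have $\|y_n-\bar x\|\le R$, since $y_n$ is a convex combination of the $z_k$. Write $\hat\Delta=\Delta+\zeta$, where $\Delta$ is the same sum with exact gradients. Orthogonality of martingale differences gives
\begin{align}\label{eq:zeta}
\E[|\zeta|\one_\Omega]\le\sigma R/\sqrt n\le\eta\eps .
\end{align}
For the convex function $\psi(t)=h(\bar x+t(y_n-\bar x))$, we have $\Delta=-\frac1n\sum_{i<n}\psi'(i/n)$. Comparing each derivative with the two adjacent difference quotients gives
\begin{align}\label{eq:riemann}
h(\bar x)-h(y_n)\le\Delta\le h(\bar x)-\inf h+\tfrac1n\|\nabla h(\bar x)\|\,\|y_n-\bar x\| .
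\end{align}

\emph{Part (a).} Suppose that $f(\bar x)-f^*>\eps$, and let $u=(x^*-\bar x)/\|x^*-\bar x\|$.

\emph{Step 1: in a passing probe, $f$ does not resist motion along $u$.} By \textbf{(P2)}, on $\Omega$ we have $h(y_n)-\bar\ell(\bar x)\le\Xi$, where
\[
\Xi=\frac1A\sum_k\left(a_k^2\|\xi_k\|^2+a_k\ip{\xi_k}{\bar x-z_{k-1}}\one\{\|z_{k-1}-\bar x\|\le R\}\right).
\]
By \eqref{eq:budget}, $\E|\Xi|\le(2\eta^2+\sqrt2\eta)R^2/A\le2\eta\eps$. If the probe passes, \eqref{eq:pass} and \eqref{eq:riemann} give $h(\bar x)-\bar\ell(\bar x)\le0.8\eps+|\zeta|+|\Xi|$. By \eqref{eq:zeta} and Markov's inequality, the probability that it passes with $h(\bar x)-\bar\ell(\bar x)>\eps$ is at most $15\eta$.

Suppose instead that $h(\bar x)-\bar\ell(\bar x)\le\eps$. The function $\bar\ell+\ip v\cdot$ is an affine minorant of $f$. It is at least $f(\bar x)-\eps>f^*$ at $\bar x$, and at most $f^*$ at $x^*$. So its slope $A^{-1}\sum_ka_k\nabla f(x_k)$ has a negative inner product with $u$.

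Put $Y_k=\ip{s_k}{u}/R$. Its conditional mean is $\mu_k=a_k\ip{v-\nabla f(x_k)}{u}/R$. Since $A/R=R/\eps$, we have shown that
\begin{align}\label{eq:drift}
\Pr\Big(\text{the probe passes and }\sum_k\mu_k<\frac R\eps\ip vu\Big)\le15\eta .
\end{align}

Lemma \ref{lem:key} applies to these $Y_k$. Indeed, $|Y_k-\mu_k|\le\frac{2R}{n\eps}\|\xi_k\|$ and $(t-\nu)_+\le t^p/\nu^{p-1}$ for $t\ge0$. So, by the choice of $\nu$,
\[
\sum_k\E(|Y_k-\mu_k|-\nu)_+\le n\left(\frac{2\sigma R}{n\eps}\right)^p\nu^{1-p}\le\nu .
\]
The variable $V$ of the lemma equals $u^\top Qu+\nu^2$.

\emph{Step 2: a passing round amplifies the direction $u$.} Let $\Phi=(u^\top\Sigma u+\nu^2)^{-1/4}$ at the start of a round, and let $\Phi'$ be its value at the end. Given the past, $\ip\theta u=\Phi^{-2}\gamma$ with $\gamma$ standard normal. Condition on $\theta$, and consider the probe whose tilt has a positive inner product with $u$. For that probe, the threshold in \eqref{eq:drift} is $a=K|\gamma|\Phi^{-2}$.

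If the round passes, then both $\Phi'\le V^{-1/4}$ and $\Phi'\le2^{1/4}\Phi$. Use the first bound when $\sum_k\mu_k\ge a$ and the second otherwise. Lemma \ref{lem:key}, \eqref{eq:drift} and $\E|\gamma|^{-1/2}\le2$ give
\[
\E[\Phi'\one\{\text{the round passes}\}\mid\text{past}]\le\left(\frac{10}{\sqrt K}+18\eta\right)\Phi\le\frac\Phi{16}.
\]

\emph{Step 3: few rounds can pass.} Let $P_j$ be the number of passing rounds among the first $j$, and let $\Phi_j$ be the value of $\Phi$ after them. A failing round leaves $\Phi$ unchanged. By Step 2, $16^{P_j}2^{-j}\Phi_j$ is therefore a super-martingale. It starts at $\nu^{-1/2}$. On acceptance its final value is at least $2^m(8+\nu^2)^{-1/4}$, because $\tr\Sigma\le8$. Hence
\[
\Pr(\text{accept})\le2^{-m}(1+8\nu^{-2})^{1/4}\le\beta .
\]

\emph{Part (b).} Suppose that $f(\bar x)-f^*\le\eps/2$ and $n\ge C_0N$. Then $D/R\le\eta^{-1}C_0^{-1/2}$ and $\sigma w/(\eps n^{1/q})\le C_0^{-1/2}$. Let $W(v)=\sup_{x,y\in S}\ip v{x-y}$. In any round, $\theta$ is a sum of an $\mathcal N(0,\Sigma)$ vector and an $\mathcal N(0,\nu^2I)$ vector. So, for $C_0$ large,
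\[
\E[W(v)\mid\text{past}]\le\frac{K\eps}R\left(\sqrt8D+\nu w\right)\le K\eps\left(\frac{4D}R+\frac{2\sigma w}{\eps n^{1/q}}\right)\le\frac\eps{100}.
\]
Thus $W(v)=W(-v)\le\eps/10$ with probability at least $0.9$. Assume this, and consider either probe.

On the boundary of $S$ we have $h-h(x^*)\ge0.9\eps$. By convexity, $h$ has a global minimizer $x_h\in S$. Since $\bar x\in S$, it follows that $\|\bar x-x_h\|\le D$ and $h(\bar x)-h(x_h)\le0.6\eps$. By \textbf{(P1)}, \eqref{eq:budget} and Ville's inequality \cite{ville1939},
\[
\Pr\Big(\max_k\ene_{x_h}(k)\ge R^2/8\Big)\le4D^2/R^2+16\eta^2\le0.01 .
\]
Outside this event, $\|z_k-\bar x\|\le R/2+D\le R$ for all $k$, and $\sum_k\|s_k\|^2\le R^2$. Smoothness gives $\|\nabla h(\bar x)\|^2\le1.2L\eps$, so \eqref{eq:riemann} yields $\Delta\le(0.6+1.1\eta)\eps\le0.7\eps$. By \eqref{eq:zeta}, the last condition in \eqref{eq:pass} adds a failure probability of at most $10\eta=0.01$.

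Each round therefore passes with conditional probability at least $1-0.1-0.04\ge3/4$. By the Azuma--Hoeffding inequality, the test rejects with probability at most $e^{-m/8}\le\beta$.
\end{proof}

To obtain a stopping rule, we work in stages. At stage $j=1,2,\dots$ we set $n_j=2^{j-1}n_1$, produce a candidate $\bar x_j$, and run $\mathrm{Test}(\bar x_j,n_j,\beta/(2j^2))$. We stop at the first acceptance and output that candidate. Apply Proposition \ref{prop:test}(a) conditionally at each stage. Since $\sum_j1/(2j^2)<1$, \emph{this method is valid however the candidates are produced}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A \emph{run with radius $b$} will mean \eqref{eq:rec} with $v=0$ and $A=\min\{n^2/(16L),\,b\sqrt n/(2\sigma)\}$. If it starts within distance $b$ of $x^*$, then \textbf{(P1)} gives
\begin{align}\label{eq:run}
\E[f(y_n)-f^*]\le\frac{b^2}{2A}+\frac{2\sigma^2A}{n}\le\frac{8Lb^2}{n^2}+\frac{2\sigma b}{\sqrt n}.
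\end{align}

Take $n_1=1$. At a stage with $n=n_j$, let $R$ be as in \eqref{eq:par}, and let $I\ge0$ be the largest integer with $2^IR\le\eta n\sqrt{\eps/L}$. Since $\sigma/\sqrt{L\eps}\le\sigma D/\eps\le\sqrt N$, we have $2^I\le\sqrt{Nn}$. Starting from $x_0$, perform runs with radii $2^iR$ for $i=I,I-1,\dots,0$. Each run starts from the output of the previous one, and the last output is the candidate.

Suppose that $n\ge C\bar N(\log\bar N)^2$ with $C$ large. Then $R\ge D$, $2^IR\ge\|x_0-x^*\|$ and $I\le\log_2n$. Call run $i\ge1$ successful if its gap $f(y_n)-f^*$ is at most $\eps2^{i-1}R/D$. Call run $0$ successful if its gap is at most $\eps/2$. By convexity, every $x$ satisfies
\[
\|x-x^*\|\le D\max\{1,(f(x)-f^*)/\eps\}.
\]
So a successful run $i\ge1$ ends within $2^{i-1}R$ of $x^*$, as the next run requires.

Given that the preceding runs succeeded, \eqref{eq:run} bounds the expected gap of run $i$ by $8\eta^24^{i-I}\eps+2^{i+1}\sigma R/\sqrt n$. By Markov's inequality, the probability that some run fails is at most
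\[
22\eta^2+4\eta+4I\sqrt{N/n}\le1/8 .
\]
Together with Proposition \ref{prop:test}(b), this shows that the stage stops with conditional probability at least $3/4$.

Let $j_0$ be the first stage with $n_j\ge C\bar N(\log\bar N)^2$. Stage $j\ge j_0$ is reached with probability at most $4^{j_0-j}$. Every stage $j$ costs $O(2^j(j+\log(d\bar N/\beta)))$ calls, and $j_0=O(\log\bar N)$. Summing over $j$ proves the theorem.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
On the class in question, $D\le2B$, $w\le2\sqrt dB$ and $B\sqrt{L/\eps}\le r^2$. Take $n_1=\lceil C(r^2+(\sqrt d\,r)^q)\rceil$ with $C$ large. Then $n_j\ge C_0N$ and $R\ge B\ge\|x_0-x^*\|$ at every stage.

Let each candidate be the output of one run with radius $R$ from $x_0$. By \eqref{eq:run}, its gap exceeds $\eps/2$ with probability at most $16\eta^2+4\eta$. So every stage stops with conditional probability at least $3/4$. Stage $j$ costs $O(n_j\log(dj/\beta))$ calls, and hence $\E\tau=O(n_1\log(d/\beta))$. This gives the upper bound in (ii).

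If $p=2$, then $n_j\ge r^2\ge L\eps/\sigma^2$. So the minimum defining $R$ is attained by its second term, and $\nu\ge2\eta$. The test at stage $j$ then has $O(\log(j/\beta))$ rounds, which gives the upper bound in (i).

Finally, \eqref{eq:subg} implies $\E[\|\xi\|^4\mid\F]\le2e\sigma^4\le(2\sigma)^4$. The upper bound in (iii) follows from (ii) with $p=4$ and $2\sigma$ in place of $\sigma$.
\end{proof}

\subsection{Lower Bounds by Hidden Valleys}

We use two facts from the appendix. A valid method also satisfies \eqref{eq:valid} on convex $L$-smooth functions that have no minimizer (Lemma \ref{lem:extend}). An admissible oracle can conceal a change $\delta$ of the gradient, with $\|\delta\|\le\sigma$, with probability at least $\exp(-(\|\delta\|/\sigma)^q)$ per call (Lemma \ref{lem:jump}).

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We start with an observation. Let $x',x''$ be $\eps$-optimal points of a function $\phi$, at distance $D'>0$. Put $u=(x''-x')/D'$, $t=5\eps/D'$ and $\phi_\pm=\phi\pm t\ip u\cdot$. For every $x$,
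\begin{align}\label{eq:two}
\left(\phi_+(x)-\phi_+(x')\right)+\left(\phi_-(x)-\phi_-(x'')\right)\ge tD'-2\eps>2\eps .
\end{align}
So no point is $\eps$-optimal for both $\phi_+$ and $\phi_-$. We may assume that $T<\infty$.

\emph{First bound.} Apply the observation to $\phi=f$, with any two points of $S$ such that $\sigma D'/\eps\ge15$. Let the oracle return $\nabla f(x)+\frac\sigma2\chi u$, with independent signs $\chi\in\{-1,1\}$. If the signs have mean $0$, this is an oracle for $f$. If they have mean $\pm2t/\sigma$, it is an oracle for $f_\pm$. Since $2t/\sigma\le2/3$, the noise is bounded by $\sigma$ in all three cases. The relative entropy of a fair sign with respect to a biased one is $-\frac12\log(1-4t^2/\sigma^2)\le4t^2/\sigma^2$.

By \eqref{eq:two}, for one of $f_+$ and $f_-$, the event of stopping at a point that is not $\eps$-optimal for it has probability at least $1/2$ under fair signs. Under the corresponding biased signs it has probability at most $\beta$. By Wald's identity and data processing \cite[Lemma 1]{kaufmann2016}, $\E\tau$ times the relative entropy per call is at least the binary relative entropy of these two probabilities. Hence
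\[
\frac{4t^2}{\sigma^2}\,T\ge\frac12\log\frac1{4\beta}\ge\frac16\log\frac1\beta .
\]
Letting $D'$ tend to $D$ gives $T\ge\frac1{600}(\sigma D/\eps)^2\log\frac1\beta$. In particular $S$ is compact, and $T\ge\frac13\log\frac1\beta$.

\emph{Second bound.} Normalize $f^*=0$. Let $n=\lceil8T\rceil$ and $\Lambda=2\log(8n)$. Take an ellipsoid in $S$ with center $b$ and orthogonal semi-axis vectors $e_i$, such that $\sum_i\|e_i\|^2=\rho^2$. With independent fair signs $\chi_i$, put
\[
y=b+\Lambda^{-1/2}\sum_i\chi_ie_i,\qquad\text{so that}\qquad\|y-b\|=\rho/\sqrt\Lambda .
\]
Let $\ell_x$ be the tangent affine function of $f$ at $x$. It is at most $\eps$ on the ellipsoid, which means that $\ell_x(b)+(\sum_i\ip{\nabla f(x)}{e_i}^2)^{1/2}\le\eps$. By Hoeffding's inequality, $\Pr(\ell_x(y)>\eps)\le e^{-\Lambda/2}=1/(8n)$ for every fixed $x$.

Run the method on $f$ with exact gradients, independently of $y$. Then $\Pr(\tau>n)\le1/8$. So we can fix $y$ such that the event
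\[
E=\{\tau\le n,\text{ and }\ell_x(y)\le\eps\text{ at every query }x\}
\]
has probability at least $3/4$.

Let $F$ be the convex conjugate of $f$. It is $(2/L)$-strongly convex, and $F(0)=0$. Let $\phi$ be the conjugate of
\[
\tilde F(v)=\max\left\{F(v),\ \tfrac12F(v)+\tfrac12(\ip vy-\eps)\right\}.
\]
This function is $(1/L)$-strongly convex, so $\phi$ is convex and $L$-smooth. Moreover,
\[
\phi\le f,\qquad\inf\phi=-\tilde F(0)=0,\qquad\phi(b)\le\eps,\qquad\phi\left(\tfrac{b+y}2\right)\le\tfrac12f(b)+\tfrac\eps2\le\eps .
\]
For $v=\nabla f(x)$ we have $\ell_x(y)=\ip vy-F(v)$. So if $\ell_x(y)\le\eps$, then $\tilde F(v)=F(v)$ and $\phi(x)=f(x)$. As $\phi\le f$, this forces $\nabla\phi(x)=\nabla f(x)$. Thus the gradients of $\phi$ and $f$ agree at all queries on $E$.

Apply \eqref{eq:two} to $\phi$ and the points $b$ and $(b+y)/2$, so that $t=10\eps\sqrt\Lambda/\rho$. For one of $\phi_+$ and $\phi_-$, with probability at least $3/8$, the event $E$ occurs and the output is not $\eps$-optimal for that function.

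If $t\le\sigma$, Lemma \ref{lem:jump} gives an admissible oracle for that function which returns $\nabla\phi(x)$ with probability at least $e^{-(t/\sigma)^q}$ at each call. Hence $\beta\ge\frac38e^{-n(t/\sigma)^q}$. Since $(10\sqrt\Lambda)^q\le100\Lambda$ and $\log\frac3{8\beta}\ge\frac12\log\frac1\beta$, we get
\[
100\,n\Lambda\ge\frac12\left(\frac{\sigma\rho}\eps\right)^q\log\frac1\beta .
\]
If $t>\sigma$, the same inequality holds because $(\sigma\rho/\eps)^q\le100\Lambda$ and $n\ge\log\frac1\beta$. As $n\Lambda\le CT\log(2+T)$, the proof is complete.
\end{proof}

For Theorem \ref{thm:minimax}, take $x_0=0$ and $G=2\eps/B=2\sigma/r$, and consider the Huber function
\begin{align}\label{eq:huber}
f(x)=\max_{\|v\|\le G}\left\{\ip vx-\frac{\|v\|^2}{2L}\right\}.
\end{align}
We have $G\|x\|-G^2/(2L)\le f(x)\le G\|x\|$ and $f^*=0$. Since $LB^2\ge2\eps$, the set $S$ lies in the ball of radius $B$, and $D\ge B$.

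For a unit vector $u$, let $f_u(x)=f(x-\ip uxu)$. This function is convex, $L$-smooth and constant along $u$. Define the overlap $\omega=\ip{\nabla f(x)}u/G\in[-1,1]$. Then
\begin{align}\label{eq:diff}
\nabla f_u(x)=\nabla f(x)-G\omega u+e_u(x),\qquad e_u(x)\perp u,\qquad\|e_u(x)\|\le G\omega^2 .
\end{align}
To see this, note that $\nabla f(x)$ is the projection of $Lx$ onto the ball of radius $G$. If $\|Lx\|\le G$, then $e_u(x)=0$. Otherwise $\nabla f_u(x)$ is a positive multiple of $\nabla f(x)-G\omega u$, with norm between $G\sqrt{1-\omega^2}$ and $G$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:minimax}]
Run a valid method on \eqref{eq:huber} with exact gradients, and suppose that $\E\tau<\infty$. The function $\phi_u=f_u-(G/\sqrt d)\ip u\cdot$ is unbounded below. So, by Lemma \ref{lem:extend}, the method stops on it with probability at most $\beta$.

Let $\delta_u=\nabla\phi_u-\nabla f$. By \eqref{eq:diff}, $\|\delta_u(x)\|\le G(\sqrt2|\omega|+d^{-1/2})\le\sigma$. For $u$ uniform on the sphere, $\E_u\omega^2\le1/d$. Since $q\le2$, it follows that
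\[
\E_u(\|\delta_u(x)\|/\sigma)^q\le\big(5/(\sqrt d\,r)\big)^q\quad\text{for every }x.
\]
With the oracle of Lemma \ref{lem:jump}, the run on $\phi_u$ reproduces the exact run on $f$ with probability at least $\exp(-\sum_{k\le\tau}(\|\delta_u(x_k)\|/\sigma)^q)$. Here $x_k$ are the queries of the exact run, which do not depend on $u$. Average over $u$ and the method's randomness, and apply Jensen's inequality:
\[
\beta\ge\exp\left(-\big(5/(\sqrt d\,r)\big)^q\,\E\tau\right).
\]
Thus $\T(B)\ge\frac1{25}(\sqrt d\,r)^q\log\frac1\beta$, which proves (i).

The first bound of Theorem \ref{thm:lower} gives $\T(B)\ge cr^2\log\frac1\beta$. Lemma \ref{lem:logd} gives $\T(B)\ge cr^2\log d$ when $d\ge\max\{d_0,p\}$. For smaller $d$, $\log d$ is at most a multiple of $\log\frac1\beta$ that depends only on $p$. This proves (ii). These last two bounds use only bounded noise and Gaussian noise, which satisfy \eqref{eq:subg}. So they also prove (iii).
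\end{proof}

\section{Valid stopping based on existing results}\label{sec:existing}

Suppose that a user guesses a bound on $\|x_0-x^*\|$, inserts it into \eqref{eq:prev}, and stops when the resulting bound falls below $\eps$. The stopping time is then a finite number that does not depend on $f$. Such a method is not valid, because the lower bound in Theorem \ref{thm:lower} grows without limit in $D$.

Stopping a fixed-schedule gradient method at its first short step is not valid either. On a linear function with a small enough slope and exact gradients, the rule fires at once. By Lemma \ref{lem:extend}, a valid method stops on that function with probability at most $\beta$.

Time-uniform bounds do combine with Proposition \ref{prop:test}. Assume \eqref{eq:subg} and $D<\infty$, and run the test with $p=4$ and $2\sigma$ in place of $\sigma$. Use the iterate $x_{n_j}$ of the momentum method of \cite{feng2025} as the candidate at stage $j$. The resulting method is valid. With probability at least $1-3\beta$, it stops no later than the first stage at which $n_j\ge C_0N$ and the bound in \eqref{eq:prev}, at time $n_j$, is at most $\eps/2$. The unknown constant $C_1$ now affects only the running time.

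\section{Prior Arts}\label{sec:prior}

The use of almost super-martingales in stochastic approximation goes back to Robbins and Siegmund \cite{robbins1971}, and \textbf{(P1)} is an argument of that kind. Time-uniform rates were proved for smooth convex objectives in \cite{feng2025,li2026}, and under strong convexity or contraction in \cite{chen2025,pham2025}.

Certifying accuracy by an averaged affine minorant is classical on bounded domains \cite{nemirovski2010,lan2012validation}. Grimmer and Wang \cite{grimmer2026} study such minorants for unconstrained problems, where the resulting bound is computable given a distance bound. The closest works on stopping stochastic methods are those of Aolaritei and Jordan \cite{aolaritei2025} and Aolaritei, L\'evy, Bach and Jordan \cite{aolaritei2026}; see also \cite{bonnerjee2026} for data-dependent envelopes. The rules of \cite{aolaritei2025,aolaritei2026} use only the optimizer's own trajectory, and rely on a known diameter or modulus. Our test spends additional queries in order to do without these constants. In one dimension, Farrell \cite{farrell1962} constructed sequential confidence intervals of prescribed length for the zero of a regression function.

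Several of our tools have earlier sources. The factor $\log d$ from a random start is familiar from the power and Lanczos methods \cite{kuczynski1992}. The proof of Lemma \ref{lem:logd} follows the strategy of lower bounds for eigenvector computation \cite{simchowitz2018}, which limit the growth of the overlap with a planted direction. Random linear tilts are used in \cite{areces2026} to find stationary points, and our update of $\Sigma$ resembles covariance adaptation \cite{hansen2001}. Lemma \ref{lem:key} is a relative of empirical Bernstein inequalities \cite{howard2021}. The restarts in Theorem \ref{thm:upper} are standard; see \cite{juditsky2014}. Concealing a change of mean by rare jumps goes back to Bahadur and Savage \cite{bahadur1956}. Attaching a hidden spike to a convex body is the idea behind oracle lower bounds for the diameter \cite{brieden2001}.

\section{Conclusion}

On a smooth convex objective with a bounded set of minimizers, a stochastic gradient method can stop with a guarantee, knowing only the smoothness constant and a moment bound on the noise. At high accuracy, the minimax cost of doing so is a factor $d$ under finite variance. With any higher moment, the cost is only to replace $\log(1/\beta)$ by $\log(d/\beta)$.

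Two gaps remain. For $p>2$ and moderate accuracy, the bounds in Theorem \ref{thm:minimax}(ii) can differ by a factor $\log d$. For individual objectives, our upper bound involves $w$ and our lower bound involves $\rho$, and these differ for sets that are far from ellipsoids. The constants in the test are also too large for practical use as they stand.

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:extend}
Let $\phi$ be convex and $L$-smooth, possibly with no minimizer or with $\inf\phi=-\infty$. For every admissible oracle, a valid method satisfies $\Pr(\tau<\infty,\ \phi(\hat x)>\inf\phi+\eps)\le\beta$. The same holds when admissibility is defined by \eqref{eq:subg}.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a closed ball centered at $0$. The function $\psi=\frac L2\|\cdot\|^2-\phi$ is convex and $L$-smooth, so its conjugate $\Psi$ is $(1/L)$-strongly convex. Let $\Gamma=\max_{\mathcal B}\|\nabla\psi\|$ and
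\[
\tilde\psi(x)=\max_{\|v\|\le\Gamma}\{\ip vx-\Psi(v)\}.
\]
This function is convex, $L$-smooth and $\Gamma$-Lipschitz. It agrees with $\psi$ on $\mathcal B$ in value and gradient. So $\tilde\phi=\frac L2\|\cdot\|^2-\tilde\psi$ is convex, $L$-smooth and coercive, and it agrees with $\phi$ on $\mathcal B$ in value and gradient.

Give $\tilde\phi$ the oracle of $\phi$ until the first query outside $\mathcal B$, and exact gradients from then on. Consider the event that the method stops, that all its queries and its output lie in $\mathcal B$, and that $\phi(\hat x)>\min_{\mathcal B}\phi+\eps$. Validity on $\tilde\phi$ bounds its probability by $\beta$. These events increase to the event in the lemma as the radius of $\mathcal B$ grows.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $\delta\in\R^d$ with $\|\delta\|\le\sigma$, and put $\pi=(\|\delta\|/\sigma)^q$. There is a random vector $X$ with $\E X=\delta$, $\E\|X-\delta\|^p\le\sigma^p$ and $\Pr(X=0)\ge e^{-\pi}$.
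\end{lemma}

\begin{proof}
Assume $\delta\ne0$. Let $X=0$ with probability $1/(1+\pi)$, and $X=(1+1/\pi)\delta$ otherwise. Then $\E X=\delta$. Since $\pi\le1$ and $p\ge2$,
\[
\E\|X-\delta\|^p=\|\delta\|^p\,\frac{1+\pi^{1-p}}{1+\pi}\le\|\delta\|^p\pi^{1-p}=\sigma^p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:logd}
There is an absolute constant $d_0$ such that the following holds for $d\ge\max\{d_0,p\}$, and for $d\ge d_0$ when admissibility is defined by \eqref{eq:subg}. On the function \eqref{eq:huber}, with independent $\mathcal N(0,s^2I)$ noise and $s^2=\sigma^2/(4d)$, every valid method has $\E\tau\ge r^2\log d/512$.
\end{lemma}

\begin{proof}
The noise is admissible, because $(\E\|\xi\|^p)^{1/p}\le s\sqrt{d+p}$ and $\E e^{\|\xi\|^2/\sigma^2}=(1-\frac1{2d})^{-d/2}\le\sqrt2$. Let $n=\lfloor r^2\log d/256\rfloor$. It suffices to prove that $\Pr(\tau\le n)\le1/2$.

A transcript consists of the method's random seed and its first $n$ queries and answers. If the method stops earlier, we add dummy queries. Let $u$ be uniform on the unit sphere. For $\|z\|\le1$, the even moments of $\sqrt d\ip zu$ are at most those of a standard normal variable. Hence
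\begin{align}\label{eq:sphere}
\E_u\exp(d\ip zu^2/4)\le\sqrt2 .
\end{align}
For the $k$-th query $x_k$, define
\[
\omega_k=\frac{\ip{\nabla f(x_k)}u}{G},\qquad V_k=\lambda d\sum_{i\le k}\omega_i^2,\qquad J_k=\one\{V_k\le d^{1/4}\},\qquad\text{where }\lambda=\frac{G^2}{s^2d}=\frac{16}{r^2}.
\]
Given $u$, these are determined before the $k$-th answer. Consider four laws of the transcript. In each, the $k$-th answer is conditionally Gaussian with covariance $s^2I$, and its mean is as follows:
\begin{align*}
P&:\ \nabla f(x_k), & Q_u&:\ \nabla f(x_k)-J_kG\omega_ku,\\
P_u&:\ \nabla f_u(x_k), & P_u'&:\ \nabla f(x_k)+J_k(\nabla f_u(x_k)-\nabla f(x_k)).
\end{align*}
Let $\mathbb Q$ be the joint law of $u$ and a transcript drawn from $Q_u$. Below, $o(1)$ denotes a quantity that tends to $0$ as $d\to\infty$, uniformly in the method and all other parameters.

\emph{Step 1: the overlap grows slowly.} Up to the choice of $x_k$, the relative entropy of $\mathbb Q$ with respect to the product of the uniform law and $P$ is at most $\frac12\E_{\mathbb Q}V_{k-1}$. Under that product law, $x_k$ is independent of $u$. The Donsker--Varadhan inequality and \eqref{eq:sphere} give
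\[
\tfrac14\E_{\mathbb Q}[d\omega_k^2]\le\tfrac12\E_{\mathbb Q}V_{k-1}+\log\sqrt2 .
\]
Thus $1+\E_{\mathbb Q}V_k\le(1+2\lambda)(1+\E_{\mathbb Q}V_{k-1})$, and $\E_{\mathbb Q}V_n\le e^{2\lambda n}\le d^{1/8}$. By Markov's inequality, $\mathbb Q(J_n=0)\le d^{-1/8}$.

\emph{Step 2: the mixture $\E_uQ_u$ is close to $P$.} Let $\mathcal L_u=dQ_u/dP$. Let $b_k$ and $b_k'$ be the mean shifts under $Q_u$ and $Q_{u'}$. The product $\mathcal L_u\mathcal L_{u'}$ equals the likelihood ratio for the shifts $b_k+b_k'$, multiplied by $\exp(s^{-2}\sum_k\ip{b_k}{b_k'})$. Each $b_k$ is parallel to $u$, and $s^{-2}\sum_k\|b_k\|^2\le d^{1/4}$. The same holds for $b_k'$ and $u'$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:second}
\E_P[\mathcal L_u\mathcal L_{u'}]\le\exp\left(d^{1/4}|\ip u{u'}|\right).
\end{align}
The exponent is at most $d^{-1/4}(1+d\ip u{u'}^2/4)$. By \eqref{eq:sphere} and Jensen's inequality, the average of \eqref{eq:second} over independent $u,u'$ is at most $(\sqrt2e)^{d^{-1/4}}=1+o(1)$. So the $\chi^2$ divergence of $\E_uQ_u$ from $P$ is $o(1)$, and so is their total variation distance.

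\emph{Step 3: $Q_u$ is close to $P_u'$ on average.} Apply the Cauchy--Schwarz inequality, \eqref{eq:second} with $u'=u$, and \eqref{eq:sphere}. For large $d$,
\[
\mathbb Q(\omega_k^2>d^{-2/3})\le\left(e^{d^{1/4}}\sqrt2\,e^{-d^{1/3}/4}\right)^{1/2}\le d^{-4/3}.
\]
Hence $\E_{\mathbb Q}\omega_k^4\le2d^{-4/3}$. By \eqref{eq:diff},
\[
\E_u\mathrm{KL}(Q_u\|P_u')\le\frac{\lambda d}2\sum_{k\le n}\E_{\mathbb Q}\omega_k^4\le\lambda nd^{-1/3}=o(1).
\]

\emph{Step 4: conclusion.} For $t>0$, the function $f_u-t\ip u\cdot$ is unbounded below. By Lemma \ref{lem:extend}, with the same Gaussian noise the method stops on it with probability at most $\beta$. The relative entropy between its transcript law and $P_u$ is $nt^2/(2s^2)$. Letting $t\to0$ gives $P_u(\tau\le n)\le\beta$.

The laws $P_u'$ and $P_u$ agree on $\{J_n=1\}$. Steps 1--3 and Pinsker's inequality therefore give
\[
P(\tau\le n)\le\mathbb Q(\tau\le n,\ J_n=1)+o(1)\le\E_uP_u(\tau\le n)+o(1)\le\tfrac18+o(1).
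\]
This is at most $1/2$ for $d\ge d_0$.
\end{proof}

\end{document}
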